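\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\xh}{\hat{\boldsymbol{x}}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\allowdisplaybreaks

\begin{document}

\title{Dimension-Free Equilibrium Guarantees in Gaussian Quadratic Games with Two Strategic Information Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
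Senders who compete to inform a receiver may end up disclosing more than any of them would like. We consider the static game of Velicheti, Bastopcu, and Ba\c{s}ar, in which the senders observe a common Gaussian state, commit simultaneously to deterministic signaling policies, and all costs are quadratic. Those authors construct linear Nash equilibria for the stable posteriors returned by a sequential algorithm. We first show that, once nonlinear policies are used, every stable posterior and every convex combination of stable posteriors arises in equilibrium. We then compare equilibria with binding agreements that leave no sender worse off than full revelation, and we measure each sender's gain relative to full revelation. Our main result is that with two senders, for every such agreement, some Nash equilibrium gives both senders $36\%$ of their gains, whatever the dimensions of the state and of the action. For linear equilibria the best possible guarantee is exactly $1/t$, where $t$ is the dimension of the receiver's action. For two senders and $t=2$ the best guarantee over all equilibria is exactly $\frac12+\frac1\pi$. For $t=1$ and any number of senders, the gains of every such agreement are attained in equilibrium, and admissible equilibria can be computed by a semi-definite program. With three or more senders and $t\ge2$, no positive fraction can be guaranteed.
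\end{abstract}

\section{Introduction}

Many decisions are based on reports from parties who have a stake in the outcome. Consider two vendors who monitor the same industrial plant and report to its operator. Each vendor would like some quantities to remain uncertain and others to be known. Both may prefer joint silence to full disclosure, and yet each is tempted to disclose the part of the state that suits it. Two questions arise. How much of the benefit of an agreement can the vendors keep when nothing enforces it? Does the answer deteriorate as the system being monitored grows?

The study of strategic communication goes back to \cite{CS}, and the model in which the sender commits to a policy in advance was developed in \cite{KG}. For several senders with access to rich signals, \cite{GK1,GK2} show that the equilibrium outcomes are those that no sender can improve by adding information, and that such an outcome is sustained when everyone sends the same signal. We use this principle throughout. For finite state spaces, \cite{RC} proves that zero-sum competition typically forces full revelation, and \cite{Hossain} establishes the computational hardness of finding equilibria. Reference \cite{BMSW} bounds the price of anarchy in a different model, where each agent discloses information about its own value.

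With a Gaussian state and quadratic costs, a single sender loses nothing by using a linear policy \cite{Tamura,SAB}. The work closest to ours is that of Velicheti, Bastopcu, and Ba\c{s}ar \cite{VBB}, who treat several senders. They call a posterior covariance stable if no sender prefers a larger one. This amounts to a matrix inequality which, as they note, also appears in \cite{Tamura}. Their main result \cite[Theorems 1 and 3]{VBB} is that the stable posteriors produced by a sequential algorithm, one for each ordering of the senders, are achieved by linear Nash equilibria. It gives no guarantee on how good these equilibria are for the senders. Among the problems left open in \cite[Section VIII]{VBB} are whether every stable posterior is achievable in some policy class, and how to find admissible equilibria.

In this paper we strengthen that result within the same static game, with deterministic Borel policies. First, we show that the entire convex hull of the stable posteriors is achievable (Theorem~\ref{th:post}). Even this set can be poor for the senders. To quantify this, let a sender's gain be its saving in cost relative to full revelation, and consider agreements under which all gains are nonnegative. Let $\kappa(m,t)$ be the best fraction of the gains of an arbitrary such agreement that some equilibrium is guaranteed to give to all senders at once, over all games with $m$ senders and a $t$-dimensional action. Let $\kappa_{\rm lin}(m,t)$ be the same quantity for linear equilibria. Our main result (Theorems~\ref{th:main} and \ref{th:tight}) is that
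\begin{align}\label{eq:intro}
\kappa_{\rm lin}(2,t)=\frac1t,\qquad\text{whereas}\qquad 0.36\le\kappa(2,t)\le\frac12+\frac1\pi\qquad\text{for all }t\ge2,
\end{align}
with equality on the right when $t=2$. Thus, in contrast with the single-sender game, nonlinear policies can be better than linear ones by an unbounded factor. We also settle the remaining values of $m$ and $t$. Both ratios equal $1$ when $t=1$, where we obtain admissible equilibria from a semi-definite program (SDP) (Theorem~\ref{th:scalar}). Both equal $0$ when $m\ge3$ and $t\ge2$ (Proposition~\ref{prop:three}). We do not determine the exact value of $\kappa(2,t)$ for $t\ge3$.

The equilibria behind \eqref{eq:intro} let the direction that is concealed depend on the state. The key step is to choose this direction on a prescribed quadratic cone so that a constant fraction of the variance is concealed in every direction. Related couplings of Gaussian variables with constrained sums or differences are studied in \cite{LSS,Song}, although we do not use those results. Two supporting arguments are adapted from earlier work. We remove randomization by a variant of the theorem of Gutmann, Kemperman, Reeds, and Shepp on sets with given marginals \cite{GKRS}, and our bound for linear policies uses the rank-one decomposition of Sturm and Zhang \cite{SZ}. We prove the versions that we need.

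Section~\ref{sec:model} describes the game. Section~\ref{sec:post} identifies equilibrium posteriors under general policies, and Section~\ref{sec:two} proves the two-sender guarantee. Section~\ref{sec:multi} considers an arbitrary number of senders. Section~\ref{sec:num} revisits a numerical example of \cite{VBB}, and Section~\ref{sec:conc} concludes.

\subsubsection*{Notations}
We write $[m]=\{1,\dots,m\}$, and $\mathbb{N}(0,\Sigma)$ for the centered Gaussian law with covariance $\Sigma$. The standard Gaussian density is $\varphi$, and $\|\cdot\|_2$ is the norm of $L^2(\varphi)$. Random vectors are in bold. The identity and zero matrices are $I$ and $O$, and $\succeq$ is the positive semi-definite order. Inequalities between vectors are componentwise. All projections are orthogonal.

\section{System Model and Problem Formulation}\label{sec:model}

There are $m\ge2$ senders and a receiver $r$. Every sender observes the state $\x\sim\mathbb{N}(0,\Sigma_x)$ in $\R^p$, where $\Sigma_x\succ O$. The senders commit simultaneously to Borel policies $\eta_i:\R^p\to\R^p$. The receiver knows these policies, observes $\y=(\eta_1(\x),\dots,\eta_m(\x))$, and chooses an action $\boldsymbol{u}\in\R^t$. The expected costs are
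\begin{align*}
J_i=\E\big[\|Q_i\x+R_i\boldsymbol{u}\|^2\big],\qquad i=1,\dots,m,r,
\end{align*}
where $R_r^\top R_r$ is invertible. Replacing $\x$ by $\Sigma_x^{-1/2}\x$ and $Q_i$ by $Q_i\Sigma_x^{1/2}$, we take $\Sigma_x=I$ everywhere except in Section~\ref{sec:num}.

The receiver's best response is $\boldsymbol{u}=-K\xh$, where $\xh=\E[\x|\y]$ and $K=(R_r^\top R_r)^{-1}R_r^\top Q_r\in\R^{t\times p}$. A profile of policies is a Nash equilibrium (NE) if, given this response, no sender can lower its cost by changing its own policy to another Borel policy. An NE is linear if all its policies are linear.

Let $\Sigma=\E[\xh\xh^\top]$ be the posterior covariance. Since $\E[\x\xh^\top]=\Sigma$, we have, as in \cite{VBB},
\begin{align}\label{eq:V}
J_i=\Tr(Q_i^\top Q_i)+\Tr(V_i\Sigma),\qquad V_i=K^\top R_i^\top R_iK-K^\top R_i^\top Q_i-Q_i^\top R_iK .
\end{align}
When $p=t$, any symmetric matrices $V_1,\dots,V_m$ can occur: take $Q_r=I$, $R_r=R_i=-I$, and $Q_i=(I-V_i)/2$. We describe a posterior by its error covariance
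\begin{align*}
Z=I-\Sigma=\E[(\x-\xh)(\x-\xh)^\top],\qquad O\preceq Z\preceq I .
\end{align*}
The \emph{gain} of sender $i$ is its cost under full revelation minus its actual cost. By \eqref{eq:V}, it equals $g_i(Z)=\Tr(V_iZ)$. We write $g(Z)=(g_1(Z),\dots,g_m(Z))$ and define the set of \emph{cooperative gains}
\begin{align*}
\mathcal{G}=\{g(Z):O\preceq Z\preceq I,\ g(Z)\ge0\}.
\end{align*}
It contains the gain vector of every binding agreement that leaves no sender worse off than full revelation. Let $\mathcal{G}^*$ be the set of NE gain vectors. Any sender can reveal the state on its own, so $\mathcal{G}^*\subseteq\mathcal{G}$.

\begin{definition}
The ratio $\kappa(m,t)$ is the supremum of all $c\in[0,1]$ with the following property: in every game with $m$ senders, action dimension $t$, and any state dimension, and for every $g\in\mathcal{G}$, some NE has gain vector at least $cg$. The ratio $\kappa_{\rm lin}(m,t)$ is defined in the same way with linear NE.
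\end{definition}

Both ratios are nonincreasing in $t$. Indeed, we can append an action coordinate that the receiver wants to be zero and the senders ignore, and this changes no $V_i$.

\section{Equilibrium Posteriors under General Signaling Policies}\label{sec:post}

In this section we derive one necessary and one sufficient condition for equilibrium. Both involve the closed, and generally nonconvex, cone
\begin{align*}
\mathcal{C}=\{v\in\R^p: v^\top V_iv\ge0\text{ for all }i\in[m]\}.
\end{align*}

\begin{definition}
A matrix $O\preceq Z\preceq I$ is stable if $Z^{1/2}V_iZ^{1/2}\succeq O$ for all $i\in[m]$, that is, if its range is contained in $\mathcal{C}$.
\end{definition}

By \cite[Lemma 6]{VBB}, this is the same as stability of the posterior $\Sigma=I-Z$ in the sense of that paper. The next example shows how restrictive stability can be.

\begin{example}\label{ex:one}
Let $m=2$, $p=t\ge2$, and
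\begin{align*}
V_1=\operatorname{diag}(2t-1,-1,\dots,-1),\qquad V_2=\operatorname{diag}(3-2t,3,\dots,3).
\end{align*}
Joint silence gives $g(I)=(t,t)$. However, sender $2$ wants to disclose the first coordinate and sender $1$ wants to disclose all the others, so the algorithm of \cite{VBB} returns full revelation in either order. Moreover, $V_1$ is negative definite on a hyperplane, so every stable $Z$ has rank at most one. Since $V_1+V_2=2I$, we have
\begin{align}\label{eq:ex}
g_1(Z)+g_2(Z)=2\Tr(Z)\le2
\end{align}
for every $Z$ in the convex hull of the stable matrices.
\end{example}

We will use two elementary facts. First, a pair consisting of a vector in $\R^p$ and an element of a finite set can be sent as a single message, by means of an injection into $\R^p$ that is Borel and has a Borel inverse. Second, suppose that the receiver obtains information in addition to $\y$, and that its estimate becomes $\xh'$. Then $\xh'-\xh$ is uncorrelated with $\xh$. Hence the error covariance can only decrease, and the cost of sender $i$ changes by
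\begin{align}\label{eq:refine}
\E\big[(\xh'-\xh)^\top V_i(\xh'-\xh)\big].
\end{align}

\begin{lemma}\label{lem:nec}
In every NE, $\x-\xh\in\mathcal{C}$ almost surely.
\end{lemma}
\begin{Proof}
Let $\mu_{\y}$ be a regular conditional law of $\x$ given $\y$. Fix a sender $i$ and an open ball $S$ with rational center and radius. Put
\begin{align*}
a=\mu_{\y}(S),\qquad \boldsymbol{b}=\int_S(s-\xh)\,\mu_{\y}(ds),
\end{align*}
and let $H$ be the event that $\boldsymbol{b}^\top V_i\boldsymbol{b}<0$. On $H$ we have $0<a<1$, since otherwise $\boldsymbol{b}=0$.

The policies are deterministic, so $\y$ is a function of $\x$. Sender $i$ can therefore append to its message the indicator of $H\cap\{\x\in S\}$. Outside $H$ the estimate does not change. On $H$ it moves by $\boldsymbol{b}/a$ if $\x\in S$ and by $-\boldsymbol{b}/(1-a)$ otherwise. By \eqref{eq:refine}, the cost of sender $i$ changes by
\begin{align*}
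\E\left[1_H\,\frac{\boldsymbol{b}^\top V_i\boldsymbol{b}}{a(1-a)}\right],
\end{align*}
so $H$ has probability zero. Thus, almost surely, $\boldsymbol{b}\in\mathcal{C}$ for all rational balls. Almost surely, $\x$ also lies in the support of $\mu_{\y}$. Along rational balls that contain $\x$ and shrink to it, we then have $a>0$ and $\boldsymbol{b}/a\to\x-\xh$. The claim follows because $\mathcal{C}$ is a closed cone.
\end{Proof}

For the sufficient condition, we use signals that conceal a subspace chosen according to the state.

\begin{definition}
Let $U_1,\dots,U_N$ be subspaces of $\R^p$, and let $\Pi_j$ be the projection onto $U_j^\perp$. Let $\ell\in[N]$ be a random label with any joint distribution with $\x$. We call $(\ell,\Pi_\ell\x)$ a subspace signal for $\x$ with concealed subspaces $U_1,\dots,U_N$.
\end{definition}

The estimation error of such a signal lies in $U_\ell$. The set of error covariances of subspace signals that conceal only subspaces contained in $\mathcal{C}$ is convex, because we can choose between two signals by an independent coin and include the coin in the label. The senders have no random device, but the following variant of the theorem of \cite{GKRS} shows that they do not need one.

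\begin{lemma}\label{lem:pure}
Let $Z$ be the error covariance of a subspace signal. Then there is a Borel policy $\eta$ with error covariance $Z$. If all concealed subspaces are contained in $\mathcal{C}$, then $\eta$ can be chosen so that $(\eta,\dots,\eta)$ is an NE.
\end{lemma}
\begin{Proof}
Let $\alpha_j(x)=\mathbb{P}(\ell=j\,|\,\x=x)$. A label with $U_j=\{0\}$ contributes nothing to $Z$. For any other label and $z\in U_j^\perp$, let $M_{j0}(z)$, $M_{j1}(z)$, and $M_{j2}(z)$ be the integrals of $1$, $s$, and $ss^\top$ against $\alpha_j(z+s)\varphi(z+s)\,ds$ over $s\in U_j$. This label contributes
\begin{align*}
\int_{\{z\in U_j^\perp:\,M_{j0}(z)>0\}}\left(M_{j2}-\frac{M_{j1}M_{j1}^\top}{M_{j0}}\right)dz
\end{align*}
to $Z$. Let $\mathcal{A}$ be the set of tuples $(\alpha_1',\dots,\alpha_N')$ of nonnegative functions in $L^\infty(\R^p)$ that sum to one and have, almost everywhere, the same moments $M_{j0},M_{j1},M_{j2}$ for every $j$ with $U_j\ne\{0\}$. Each tuple in $\mathcal{A}$ defines a subspace signal with error covariance $Z$. Testing the moment constraints against bounded functions of $z$ shows that they are weak-$*$ closed. Hence $\mathcal{A}$ is nonempty, convex, and weak-$*$ compact, and it has an extreme point $\alpha^*$ by the Krein--Milman theorem.

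Suppose that $\alpha^*$ is not $\{0,1\}$-valued almost everywhere. Then there are labels $j\ne k$, a number $\epsilon>0$, and a bounded Borel set $S$ of positive measure on which $\alpha_j^*,\alpha_k^*\ge\epsilon$. Choose nonzero vectors $v_j\in U_j$ and $v_k\in U_k$, taking an arbitrary nonzero vector if the subspace is $\{0\}$. Translation is continuous in $L^1$, so if these vectors are short enough, the set
\begin{align*}
S'=\{x: x+av_j+bv_k\in S\text{ for all }a,b\in\{0,1,2,3\}\}
\end{align*}
has positive measure. Write $T_v\psi(x)=\psi(x-v)$ and put
\begin{align*}
\beta=(I-T_{v_j})^3(I-T_{v_k})^3\,1_{S'} .
\end{align*}
This function is bounded and vanishes outside $S$. It is not zero almost everywhere, since its Fourier transform is that of $1_{S'}$ times a factor that is nonzero almost everywhere. Third differences annihilate polynomials $P$ of degree at most two. Hence, if $U_j\neq\{0\}$, then $\int_{U_j}P(s)\beta(z+s)\,ds=0$ for every such $P$ and every $z$, and likewise for $k$. For small $\delta>0$, adding $\pm\delta\beta/\varphi$ to $\alpha_j^*$ and subtracting it from $\alpha_k^*$ therefore gives two distinct elements of $\mathcal{A}$ with midpoint $\alpha^*$. This is a contradiction.

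The label can thus be taken to be a Borel function of $\x$. Let $\eta(\x)$ encode the resulting pair $(\ell,\Pi_\ell\x)$, and suppose that all senders use $\eta$. If one of them deviates, the receiver still obtains this pair from another sender. The new estimate satisfies $\Pi_\ell\xh'=\Pi_\ell\x=\Pi_\ell\xh$, so $\xh'-\xh\in U_\ell$. If every $U_j$ is contained in $\mathcal{C}$, then \eqref{eq:refine} is nonnegative, and the deviation is not profitable.
\end{Proof}

We can now extend \cite[Theorems 1 and 3]{VBB}. Let $\mathcal{K}$ be the convex cone of finite sums of matrices $vv^\top$ with $v\in\mathcal{C}$.

\begin{theorem}\label{th:post}
Let $m\ge2$ and $O\preceq Z\preceq I$.
\begin{enumerate}
\item[(a)] $Z$ is the error covariance of a linear NE if and only if it is a stable projection matrix.
\item[(b)] If $Z$ lies in the convex hull of the stable matrices, then it is the error covariance of an NE.
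\item[(c)] If $Z$ is the error covariance of an NE, then $Z\in\mathcal{K}$. The converse holds when $\Tr(Z)\le1$.
\end{enumerate}
\end{theorem}
\begin{Proof}
(a) Under linear policies, $Z$ is the projection onto the intersection of their kernels, and $\x-\xh=Z\x$. The support of this vector is the range of $Z$, so Lemma~\ref{lem:nec} gives stability. The converse is as in \cite{VBB}: if $Z$ is a stable projection, then $\eta_i(\x)=(I-Z)\x$ is an NE, by the last paragraph of the proof of Lemma~\ref{lem:pure}.

(b) Let $Z$ be stable, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $P_k$ be the projection onto the span of the first $k$ of the corresponding orthonormal eigenvectors. With $\lambda_0=1$, $\lambda_{n+1}=0$, and $P_0=O$, we have the convex combination $Z=\sum_{k=0}^n(\lambda_k-\lambda_{k+1})P_k$. Each $P_k$ is the error covariance of a subspace signal that conceals a single subspace contained in $\mathcal{C}$. The claim follows from the convexity noted above and Lemma~\ref{lem:pure}.

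(c) The cone $\mathcal{K}$ is closed, because it is generated by a compact set of matrices of trace one. Lemma~\ref{lem:nec} then gives $Z=\E[(\x-\xh)(\x-\xh)^\top]\in\mathcal{K}$. Conversely, an element of $\mathcal{K}$ with trace at most one is a convex combination of $O$ and of matrices $vv^\top$ with $v\in\mathcal{C}$ and $\|v\|=1$. These are stable, so (b) applies.
\end{Proof}

\begin{remark}
The decomposition in (b) applies to every $O\preceq Z\preceq I$. By the first part of Lemma~\ref{lem:pure}, every such $Z$ is induced by some Borel policy. Thus every element of $\mathcal{G}$ is the gain vector of an actual agreement.
\end{remark}

By \eqref{eq:ex}, the equilibria supplied by Theorem~\ref{th:post} retain only a fraction $1/t$ of the cooperative gain in Example~\ref{ex:one}. In the next section we do better by letting the label depend on the state.

\section{Two-Sender Strategic Information Disclosure}\label{sec:two}

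We first reduce the incentive constraints of two senders to a single quadratic equation. We then construct a signal that conceals only directions satisfying this equation, and finally use it to obtain equilibria.

\subsection{Reduction to a Traceless Quadratic Form}

The first lemma holds for any number of senders.

\begin{lemma}\label{lem:rank}
For every $O\preceq Z\preceq I$ there is a matrix $O\preceq Z'\preceq Z$ of rank at most $t$ with $g(Z')=g(Z)$.
\end{lemma}
\begin{Proof}
Let $P$ be the projection onto the range of $Z^{1/2}K^\top$, and put $Z'=Z^{1/2}PZ^{1/2}$. Then $Z'$ has rank at most $t$, $O\preceq Z'\preceq Z$, and $Z'K^\top=ZK^\top$. By \eqref{eq:V},
\begin{align*}
g_i(Z)=\Tr(R_i^\top R_iKZK^\top)-2\Tr(R_i^\top Q_iZK^\top),
\end{align*}
which depends on $Z$ only through $ZK^\top$.
\end{Proof}

\begin{lemma}\label{lem:reduce}
Let $m=2$ and let $g\in\mathcal{G}$ be nonzero. There are an integer $1\le d\le t$, a matrix $B\in\R^{p\times d}$ of rank $d$ with $BB^\top\preceq I$, and symmetric $d\times d$ matrices $A$ and $D$ with $\Tr(A)\ge1$ and $\Tr(D)=0$, such that
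\begin{align}\label{eq:key}
Y\succeq O,\ \Tr(DY)=0\quad\Longrightarrow\quad \Tr(AY)\ge0\ \text{ and }\ g(BYB^\top)=\Tr(AY)\,g .
\end{align}
In particular, $Bw\in\mathcal{C}$ whenever $w^\top Dw=0$.
\end{lemma}
\begin{Proof}
Number the senders so that $g_1>0$. Put $W=V_1/g_1$ and $D_0=V_2-g_2W$. If $\Tr(D_0Z)=0$, then $g(Z)=\Tr(WZ)\,g$. Consider the SDP
\begin{align*}
\max_{O\preceq Z\preceq I}\quad&\Tr(WZ)\\
\text{s.t.}\quad&\Tr(D_0Z)=0 .
\end{align*}
A matrix with gain vector $g$ is feasible and has value $1$, so the maximum is at least $1$. The objective and the equality constraint depend only on $g(Z)$. By Lemma~\ref{lem:rank}, there is therefore a maximizer $BB^\top$, where $B$ has $d\le t$ independent columns. Put $A=B^\top WB$ and $D=B^\top D_0B$. Then $\Tr(A)\ge1$ and $\Tr(D)=0$.

Let $Y\succeq O$ satisfy $\Tr(DY)=0$. Then $\Tr(D_0BYB^\top)=0$, which gives the formula for $g(BYB^\top)$. For small $\epsilon>0$, the matrix $B(I-\epsilon Y)B^\top$ is feasible and has value $\Tr(A)-\epsilon\Tr(AY)$. Optimality gives $\Tr(AY)\ge0$. The last assertion is the case $Y=ww^\top$.
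\end{Proof}

\subsection{Concealing the State along a Quadratic Cone}

In this subsection $\bxi\sim\mathbb{N}(0,I_d)$ and $\rho=1/\sqrt2$. We look for a random vector $\w$ with $\w^\top D\w=0$ whose coordinates are not too small, and whose law is close to Gaussian after noise is added. For $w\in\R^d$, let $k_w$ be the density of $\sqrt\rho\,w+\sqrt{1-\rho}\,\bxi$ divided by $\varphi$. A Gaussian integral gives
\begin{align}\label{eq:kernel}
\|k_w\|_2^2=(1-\rho^2)^{-d/2}\exp\left(\frac{\rho\|w\|^2}{1+\rho}\right).
\end{align}
For a probability measure $\nu$ on $\R^d$, put $f_\nu=\int k_w\,\nu(dw)$.

We use the following standard facts about Hermite polynomials \cite[Chapter 1]{Bog}. Let $\mathcal{L}=\Delta-s\cdot\nabla$, where $\Delta$ is the Laplacian. The space $L^2(\varphi)$ is the orthogonal sum of the spaces $\mathcal{H}_n$ spanned by the Hermite polynomials of total degree $n$. For $P\in\mathcal{H}_n$,
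\begin{align}\label{eq:hermite}
\mathcal{L}P=-nP,\qquad \E[k_w(\bxi)P(\bxi)]=\rho^{n/2}P(w).
\end{align}
If $F$ is locally Lipschitz, and $F$ and $\nabla F$ are square integrable, then its components $F_n\in\mathcal{H}_n$ satisfy $\E\|\nabla F(\bxi)\|^2=\sum_nn\|F_n\|_2^2$.

\begin{lemma}\label{lem:measure}
Let $D\ne O$ be a diagonal $d\times d$ matrix with $\Tr(D)=0$. There is a probability measure $\nu$ on $\{w:w^\top Dw=0\}$ with $\int\|k_w\|_2\,\nu(dw)<\infty$ such that
\begin{align*}
\|f_\nu\|_2^2\le\frac54,\qquad \int|w_l|\,\nu(dw)\ge\sqrt{\frac2\pi}\quad\text{for all }l\in[d].
\end{align*}
\end{lemma}
\begin{Proof}
Put $F(s)=|s^\top Ds|$ and $h=\E[F(\bxi)]>0$. Since $\Tr(D)=0$, the function $s^\top Ds$ is harmonic, and so $F$ is subharmonic. Hence the distribution $\mu=\frac12\Delta F$ is a nonnegative Radon measure, and it is carried by $\{s:s^\top Ds=0\}$. As $F$ is homogeneous of degree two, the $\mu$-measure of the centered ball of radius $a$ is proportional to $a^d$. Define
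\begin{align*}
\nu(dw)=h^{-1}\varphi(w)\,\mu(dw).
\end{align*}
The integrability of $\|k_w\|_2$ follows from this polynomial growth and \eqref{eq:kernel}.

Let $P$ be a smooth function which, together with its derivatives, has polynomial growth. By a cutoff argument, the identity $\int\psi\,d\mu=-\frac12\int\nabla F\cdot\nabla\psi\,ds$ holds for $\psi=P\varphi$. We have $\nabla\psi=(\nabla P-sP)\varphi$, and $s\cdot\nabla F=2F$ almost everywhere. Gaussian integration by parts now gives
\begin{align}\label{eq:green}
h\int P\,d\nu=\E\left[F(\bxi)\left(P+\tfrac12\mathcal{L}P\right)(\bxi)\right].
\end{align}
Taking $P=1$ shows that $\nu$ is a probability measure.

Next we bound $\|f_\nu\|_2$. The function $F$ is even, so its Hermite expansion is $F=\sum_{j\ge0}F_{2j}$, with $F_0=h$. Since $\Tr(D)=0$,
\begin{align*}
\sum_{j\ge0}\|F_{2j}\|_2^2=\E[(\bxi^\top D\bxi)^2]=2\Tr(D^2),\qquad
\sum_{j\ge0}2j\|F_{2j}\|_2^2=\E\|2D\bxi\|^2=4\Tr(D^2).
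\end{align*}
Subtracting the first identity from half of the second, we obtain
\begin{align}\label{eq:balance}
\sum_{j\ge2}(j-1)\|F_{2j}\|_2^2=h^2 .
\end{align}
For $P\in\mathcal{H}_n$, \eqref{eq:hermite} and \eqref{eq:green} give $\E[f_\nu(\bxi)P(\bxi)]=\rho^{n/2}(1-n/2)\,\E[F(\bxi)P(\bxi)]/h$. Therefore $f_\nu=h^{-1}\sum_{j\ge0}\rho^j(1-j)F_{2j}$. Using $\rho^2=\frac12$ and \eqref{eq:balance},
\begin{align*}
\|f_\nu\|_2^2=1+\frac1{h^2}\sum_{j\ge2}\frac{(j-1)^2}{2^j}\|F_{2j}\|_2^2\le1+\max_{j\ge2}\frac{j-1}{2^j}=\frac54 .
\end{align*}

Finally, fix $l\in[d]$. The function
\begin{align*}
\Psi(a)=\E\Big|D_{ll}\,a+\sum_{j\ne l}D_{jj}\xi_j^2\Big|
\end{align*}
is convex, and $h=\E[\Psi(\xi_l^2)]$. Apply \eqref{eq:green} to $P(s)=\sqrt{s_l^2+\epsilon^2}$. For this choice,
\begin{align*}
P+\tfrac12\mathcal{L}P=\left(P-\frac{s_l^2}{2P}\right)+\frac{\epsilon^2}{2(s_l^2+\epsilon^2)^{3/2}} .
\end{align*}
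As $\epsilon\to0$, the first term converges to $|s_l|/2$ and is dominated by $|s_l|+1$. The second term is a probability density in $s_l$ that concentrates at zero. Hence
\begin{align}\label{eq:abs}
h\int|w_l|\,d\nu=\frac12\E\big[|\xi_l|\Psi(\xi_l^2)\big]+\frac{\Psi(0)}{\sqrt{2\pi}}=\sqrt{\frac2\pi}\cdot\frac{\E[\Psi(\chi^2)]+\Psi(0)}2,
\end{align}
where $\chi$ has density $ae^{-a^2/2}$ on $a>0$. If $\Theta$ is uniform on $[0,2\pi]$ and independent of $\chi$, then $\chi\cos\Theta$ is standard Gaussian. By convexity,
\begin{align*}
h=\E[\Psi(\chi^2\cos^2\Theta)]\le\E\big[\cos^2\Theta\,\Psi(\chi^2)+\sin^2\Theta\,\Psi(0)\big]=\frac{\E[\Psi(\chi^2)]+\Psi(0)}2 .
\end{align*}
Together with \eqref{eq:abs}, this completes the proof.
\end{Proof}

We now turn this measure into a signal. Define the nonincreasing sequence
\begin{align*}
c_1=1,\qquad c_2=\frac12+\frac1\pi,\qquad c_d=0.36\quad\text{for }d\ge3 .
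\end{align*}

\begin{prop}\label{prop:conceal}
Let $D$ be a symmetric $d\times d$ matrix with $\Tr(D)=0$. There is a subspace signal for $\bxi\sim\mathbb{N}(0,I_d)$ such that $w^\top Dw=0$ on every concealed subspace and the error covariance is at least $c_dI$.
\end{prop}
\begin{Proof}
If $D=O$, which includes the case $d=1$, we conceal all of $\R^d$.

If $d=2$, the form vanishes on two orthogonal lines, which we take as the coordinate axes. Conceal the axis of the coordinate with the larger absolute value. By symmetry, the estimate of that coordinate is zero, and the error covariance is $\frac12\E[\max(\xi_1^2,\xi_2^2)]\,I$. Since $\xi_1-\xi_2$ and $\xi_1+\xi_2$ are independent,
\begin{align}\label{eq:max}
\E[\max(\xi_1^2,\xi_2^2)]=1+\tfrac12\E|\xi_1^2-\xi_2^2|=1+\frac2\pi ,
\end{align}
as required.

Now let $d\ge3$ and $D\ne O$. After a rotation, $D$ is diagonal. Consider the empirical measures of independent samples from the measure in Lemma~\ref{lem:measure}. By the strong law of large numbers in $L^2(\varphi)$ and in $\R$, the two quantities bounded in that lemma converge along this sequence. Averaging a measure over all sign changes of the coordinates keeps it on the cone and preserves $\int|w_l|\,d\nu$. By the triangle inequality, it does not increase $\|f_\nu\|_2$. Since
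\begin{align*}
\rho\cdot\frac2\pi\cdot\frac45=\frac{4\sqrt2}{5\pi}>0.36,
\end{align*}
we obtain a finitely supported measure $\nu$ on the cone, invariant under sign changes, such that $f=f_\nu$ satisfies
\begin{align}\label{eq:finite}
\rho\left(\int|w_l|\,d\nu\right)^2\ge0.36\,\|f\|_2^2\qquad\text{for all }l\in[d].
\end{align}

Under an auxiliary probability $\mathbb{P}_0$, let $\w\sim\nu$ and $\boldsymbol{n}\sim\mathbb{N}(0,(1-\rho)I)$ be independent. Put $\bxi_\pm=\boldsymbol{n}\pm\sqrt\rho\,\w$ and $f_\pm=f(\bxi_\pm)$. Each of $\bxi_\pm$ has density $f\varphi$, and $f>0$ everywhere. Define
\begin{align*}
d\mathbb{P}=\frac1{f_+}\,d\mathbb{P}_0 .
\end{align*}
Then $\mathbb{P}$ is a probability under which $\bxi:=\bxi_+$ is exactly standard Gaussian.

Suppose that the receiver observes $\boldsymbol{n}$ and the unordered pair $\{\w,-\w\}$. Under $\mathbb{P}_0$ the two signs are equally likely given this observation. Under $\mathbb{P}$ the posterior of $\bxi$ therefore gives the points $\bxi_\pm$ weights proportional to $1/f_\pm$, and its covariance is $4\rho\,\w\w^\top f_+f_-/(f_++f_-)^2$. The error covariance is
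\begin{align*}
Y=\E_0\left[\frac{4\rho f_-}{(f_++f_-)^2}\,\w\w^\top\right]=\E_0\left[\frac{2\rho}{f_++f_-}\,\w\w^\top\right],
\end{align*}
where the second equality follows by averaging over the symmetry $\w\mapsto-\w$. Changing the sign of the same coordinate of $\w$ and $\boldsymbol{n}$ preserves $\mathbb{P}_0$ and $f_\pm$, so $Y$ is diagonal. Since $\E_0[f_\pm]=\|f\|_2^2$, the Cauchy--Schwarz inequality and \eqref{eq:finite} give
\begin{align*}
Y_{ll}\ge\frac{\rho\,(\E_0|w_l|)^2}{\E_0[(f_++f_-)/2]}\ge0.36 .
\end{align*}
Thus $Y\succeq0.36\,I$.

Finally, let the label be $\ell=\{\w,-\w\}$, which takes finitely many values, and let $U_\ell$ be the span of $\w$. Since $\Pi_\ell\bxi=\Pi_\ell\boldsymbol{n}$, this subspace signal is a function of the observation just considered. Its error covariance is therefore at least $Y$.
\end{Proof}

\subsection{Achievability of Cooperative Gains in Nash Equilibrium}

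We are ready to prove the main result.

\begin{theorem}\label{th:main}
Consider a game with two senders, any state dimension $p$, and any action dimension $t$. Let $g\in\mathcal{G}$.
\begin{enumerate}
\item[(a)] There is an NE, in which both senders use the same Borel policy, whose gain vector is exactly $c_tg$. Consequently,
\begin{align*}
0.36\,\mathcal{G}\subseteq c_t\,\mathcal{G}\subseteq\mathcal{G}^*\subseteq\mathcal{G}.
\end{align*}
\item[(b)] There is a linear NE whose gain vector is at least $g/t$.
\end{enumerate}
\end{theorem}
\begin{Proof}
If $g=0$, full revelation proves both parts. Otherwise, take $d$, $B$, $A$, and $D$ from Lemma~\ref{lem:reduce}.

(a) Let $(\ell,\Pi_\ell\bxi)$ be the signal given by Proposition~\ref{prop:conceal} for $D$, with concealed subspaces $U_j\subseteq\R^d$. Realize the state as
\begin{align*}
\x=B\bxi+\boldsymbol{\zeta},
\end{align*}
where $\boldsymbol{\zeta}\sim\mathbb{N}(0,I-BB^\top)$ is independent of $(\ell,\bxi)$. Consider the subspace signal for $\x$ with label $\ell$ and concealed subspaces $BU_j$. These subspaces are contained in $\mathcal{C}$ by Lemma~\ref{lem:reduce}. The estimation error has the form $B\boldsymbol{e}$ with $\boldsymbol{e}\in U_\ell$. The error covariance is thus $BYB^\top$, where $Y=\E[\boldsymbol{e}\boldsymbol{e}^\top]$ satisfies $\Tr(DY)=0$.

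This signal is a function of $(\ell,\Pi_\ell\bxi,\boldsymbol{\zeta})$. Given that triple, the error covariance of $\x$ is at least $c_dBB^\top$. Hence $BYB^\top\succeq c_dBB^\top$, and $Y\succeq c_dI$ because $B$ has independent columns. Applying \eqref{eq:key} to $Y-c_dI$ gives
\begin{align*}
\theta:=\Tr(AY)\ge c_d\Tr(A)\ge c_t ,
\end{align*}
and applying it to $Y$ shows that the gain vector is $\theta g$. Now use this signal with probability $c_t/\theta$ and reveal the state otherwise. The result is a subspace signal with gain vector $c_tg$ whose concealed subspaces are contained in $\mathcal{C}$. Lemma~\ref{lem:pure} turns it into the required NE. The inclusion $0.36\,\mathcal{G}\subseteq c_t\mathcal{G}$ holds because $\mathcal{G}$ is convex and contains $0$.

(b) As in \cite{SZ}, there is an orthonormal basis of $\R^d$ whose elements satisfy $w^\top Dw=0$. Indeed, a traceless form vanishes at some unit vector, and its restriction to the orthogonal complement of that vector is again traceless. Since $\Tr(A)\ge1$, some basis vector has $w^\top Aw\ge1/d$. Put $v=Bw$. Then $v\in\mathcal{C}$ and $0<\|v\|\le1$. By Theorem~\ref{th:post}(a), the projection $vv^\top/\|v\|^2$ is the error covariance of a linear NE. By \eqref{eq:key}, its gain vector is $(w^\top Aw/\|v\|^2)\,g\ge g/t$.
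\end{Proof}

The next theorem shows that part (b) is optimal for every $t$, and that part (a) is optimal for $t=2$.

\begin{theorem}\label{th:tight}
For every $t\ge1$, $\kappa_{\rm lin}(2,t)=1/t$. Further, $\kappa(2,2)=\frac12+\frac1\pi$, and $0.36\le\kappa(2,t)\le\frac12+\frac1\pi$ for every $t\ge3$.
\end{theorem}
\begin{Proof}
The lower bounds follow from Theorem~\ref{th:main}, which also settles $t=1$. For $t\ge2$, consider Example~\ref{ex:one}. There $(t,t)\in\mathcal{G}$, while Theorem~\ref{th:post}(a) and \eqref{eq:ex} show that in every linear NE some sender gains at most $1$. Hence $\kappa_{\rm lin}(2,t)\le1/t$.

Since $\kappa(2,t)$ is nonincreasing in $t$, it remains to bound $\kappa(2,2)$ from above. Let $p=t=2$, $\lambda>0$, and
\begin{align*}
V_1=\begin{bmatrix}1&\lambda\\ \lambda&1\end{bmatrix},\qquad V_2=\begin{bmatrix}1&-\lambda\\-\lambda&1\end{bmatrix}.
\end{align*}
Then $g(I)=(2,2)$, and the cone $\mathcal{C}$ is $\mathcal{C}_\lambda=\{v:2\lambda|v_1v_2|\le\|v\|^2\}$. In any NE, Lemma~\ref{lem:nec} gives $\|\xh\|\ge\operatorname{dist}(\x,\mathcal{C}_\lambda)$. Therefore
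\begin{align*}
\min\{g_1(Z),g_2(Z)\}\le\Tr(Z)=2-\E\|\xh\|^2\le2-\E[\operatorname{dist}(\x,\mathcal{C}_\lambda)^2].
\end{align*}
As $\lambda\to\infty$, the closed sets $\mathcal{C}_\lambda$ decrease to the union of the two axes, and the squared distance increases to $\min(x_1^2,x_2^2)$. By monotone convergence and \eqref{eq:max}, the right-hand side tends to $1+2/\pi$. Dividing by the cooperative gain $2$ completes the proof.
\end{Proof}

\begin{remark}
In Example~\ref{ex:one}, Theorem~\ref{th:main} gives an NE in which each sender gains at least $0.36\,t$. In a linear NE both gains are nonnegative and sum to at most $2$. For $t\ge6$, both senders therefore strictly prefer this nonlinear NE to every linear NE. By \eqref{eq:ex}, its posterior lies outside the convex hull of the stable posteriors. Thus stability is sufficient for an equilibrium posterior, but it is not necessary.
\end{remark}

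\section{Multiple-Sender Strategic Information Disclosure}\label{sec:multi}

We now allow any number of senders. The answer depends on whether the receiver's action is a scalar. An NE is \emph{admissible} if no other NE is at least as good for every sender and strictly better for one of them \cite{BO}.

\begin{algorithm}[t]
\caption{Finding an Admissible Equilibrium for a Scalar Action via SDP}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} weights $\lambda_1,\dots,\lambda_m>0$
\State \textbf{Compute} $K$ and $V_1,\dots,V_m$ by using \eqref{eq:V}
\State \textbf{Solve:} $\max\sum_i\lambda_i\Tr(V_iZ)$ subject to $O\preceq Z\preceq I$ and $\Tr(V_iZ)\ge0$ for all $i\in[m]$
\State $P\gets$ the projection onto the span of the vector $ZK^\top$
\State \textbf{Return:} $\eta_i(\x)=(I-P)\x$ for all $i\in[m]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:scalar}
Let $t=1$, with $m\ge2$ and $p$ arbitrary. Then $\mathcal{G}^*=\mathcal{G}$, and for every $g\in\mathcal{G}$ some linear NE has gain vector at least $g$. In particular, $\kappa(m,1)=\kappa_{\rm lin}(m,1)=1$. The gain vector of every admissible NE is attained by a linear NE, and Algorithm~\ref{alg} returns an admissible NE.
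\end{theorem}
\begin{Proof}
Let $g=g(Z)\in\mathcal{G}$. The matrix constructed in Lemma~\ref{lem:rank} is $Z'=vv^\top$, where $\|v\|\le1$ and $v$ has the same span as $ZK^\top$. Since $v^\top V_iv=g_i\ge0$ for all $i$, the matrix $Z'$ is stable. Theorem~\ref{th:post}(b) gives $g\in\mathcal{G}^*$.

The projection $P$ onto the span of $v$ is also stable, so $\eta_i(\x)=(I-P)\x$ is a linear NE. Its gain vector is $g/\|v\|^2\ge g$ if $v\ne0$, and $0=g$ if $v=0$. If $g$ is a maximal element of $\mathcal{G}$ in the componentwise order, this gain vector must equal $g$. Since $\mathcal{G}^*=\mathcal{G}$, the maximal elements are exactly the gain vectors of admissible NE. The SDP in Algorithm~\ref{alg} finds a maximal element because its weights are positive.
\end{Proof}

For vector actions, the restriction to two senders in Theorem~\ref{th:main} cannot be removed.

\begin{prop}\label{prop:three}
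If $m\ge3$ and $t\ge2$, then $\kappa(m,t)=\kappa_{\rm lin}(m,t)=0$.
\end{prop}
\begin{Proof}
It suffices to take $p=t=2$. For $i\in[m]$, put $\phi_i=2\pi i/3$ and
\begin{align*}
V_i=\frac14I+\begin{bmatrix}\cos\phi_i&\sin\phi_i\\ \sin\phi_i&-\cos\phi_i\end{bmatrix}.
\end{align*}
Joint silence gives every sender the gain $\frac12$. For $v=(\cos\omega,\sin\omega)^\top$, we have $v^\top V_iv=\frac14+\cos(2\omega-\phi_i)$. For one of $i=1,2,3$ the cosine is at most $-\frac12$. Hence $\mathcal{C}=\{0\}$, and by Lemma~\ref{lem:nec} every NE reveals the state and has zero gains.
\end{Proof}

\section{Numerical Results}\label{sec:num}

We compare our equilibria with those in the fifth numerical example of \cite{VBB}. The state is $\x=(z,\theta_1,\theta_2,\theta_3)^\top$. All coordinates have unit variance, the $\theta_i$ are independent, and each has covariance $0.1$ with $z$. The costs are $J_i=\E[(z+\theta_i-u)^2]$ and $J_r=\E[(z-u)^2]$, so $t=1$ and full revelation costs each sender $1$. The six equilibria in \cite[Table I]{VBB} give the senders the costs
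\begin{align*}
(0.9191,\ 0.8527,\ 0.7590)
\end{align*}
and their permutations.

We work in the original coordinates, where $v^\top V_iv=-v_z(v_z+2v_{\theta_i})$. For the vector $v=(0.35,-0.33,-0.46,-0.65)^\top$, these three numbers are $0.1085$, $0.1995$, and $0.3325$, and
\begin{align*}
v^\top\Sigma_x^{-1}v=0.743+\frac{0.494^2}{0.97}<1 .
\end{align*}
As in the proof of Theorem~\ref{th:scalar}, a common linear policy whose kernel is the span of $v$ is an NE with gains $v^\top V_iv/(v^\top\Sigma_x^{-1}v)$. The senders' costs are at most
\begin{align*}
(0.8915,\ 0.8005,\ 0.6675).
\end{align*}
By symmetry, each of the six equilibria is strictly worse for all three senders than another linear NE.

\section{Conclusion and Future Direction}\label{sec:conc}

We have studied the static Gaussian quadratic game with several senders and deterministic Borel policies. Every convex combination of stable posteriors is an equilibrium posterior, and in some games there are others that both senders much prefer. Two senders can retain $36\%$ of any nonnegative vector of cooperative gains in every dimension, while linear equilibria guarantee exactly the fraction $1/t$. With a scalar action, any number of senders can retain all of these gains. With a vector action, three senders may retain nothing. These guarantees concern the existence of equilibria that are good for the senders, and full revelation remains an equilibrium in every game.

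Several questions remain open. For $t\ge3$, we do not know whether $\kappa(2,t)$ equals $\frac12+\frac1\pi$. Our necessary and sufficient condition for an equilibrium posterior covers only the range $\Tr(Z)\le1$. The deterministic policies in Theorem~\ref{th:main}(a) come from an extreme point argument, and an efficient construction would be useful. Finally, we have not considered the multi-stage game of \cite{VBB}, where one may ask for a guarantee that does not depend on the horizon.

\end{document}
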